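# Performance Recovery of Nonlinear Multi-Agent Systems with Limited Data Rate: Exact Rates and Exceptional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks from which initial states, and how fast, extended state observers (ESOs) of bandwidth $1/\varepsilon$ recover the transient of a quantized linear consensus network. There are $N\ge2$ uncertain nonlinear agents of relative degree $r$. The error is the worst case over all time and over an uncertainty class that includes small disturbances. For every bounded deterministic finite-alphabet protocol whose linear counterpart reaches exact average consensus, we show that recovery is uniform on no open set of initial states, and we bound from below the Hausdorff dimension of the states with slow recovery. The protocol of Ran and Xie (2021) attains this bound on every connected undirected graph. Its recovery exponent is $1/2$ outside a set of dimension at most $Nr-1/2$. For $0\le\theta<1/2$, the states with exponent at most $\theta$ have dimension exactly $Nr-1+\theta$. A small dither, used in both networks, gives uniform recovery in the mean with no extra bits. An example shows that recovery can fail altogether without it.

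## 1 Introduction

Agents that cooperate over a digital network exchange finitely many bits in finite time. Exact consensus is nevertheless possible through dynamic encoding and decoding (Carli, Bullo, & Zampieri, 2010). Li, Fu, Xie, and Zhang (2011) showed that a three-level quantizer with a geometrically decreasing scale suffices for integrators.

For uncertain nonlinear plants, one also wants a predictable transient. Atassi and Khalil (1999) proved that a fast observer recovers the trajectories of a locally Lipschitz stabilizing feedback, uniformly on compact sets of initial states. Freidovich and Khalil (2008) obtained such recovery with an observer that also estimates the uncertainty. Ran and Xie (2021) brought this property to digital networks. They combined ESOs with the coder of Li et al. (2011) and stopped its scale at $\sqrt\varepsilon$, a device also used by Ran, Feng, Li, and Xie (2022). The third statement of Theorem 2 in Ran and Xie (2021) asserts that, as $\varepsilon\to0$, the outputs approach those of a quantized linear network, uniformly in time and from every admissible initial state.

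Quantized feedback is discontinuous, however (Delchamps, 1990; Ceragioli, De Persis, & Frasca, 2011), and a small estimation error can change a symbol. Coders with a geometric scale can still reconstruct the limiting value after such a change (Daubechies, DeVore, Güntürk, & Vaishampayan, 2006). The transient depends on the symbols themselves. Three questions follow. Firstly, from which initial states is the transient recovered, and at what rate? Secondly, could another coder do better? Thirdly, can uniform recovery be restored?

The contributions of this paper are as follows.

i) We prove an obstruction for every bounded deterministic finite-alphabet protocol whose linear counterpart reaches exact average consensus (Theorem 1). In every open set, the initial states with worst-case error at least $\varepsilon^{\theta+o(1)}$ along a sequence $\varepsilon\to0$ have dimension at least $Nr-1+\theta$. This holds for $0\le\theta<1$ if the coder does not depend on $\varepsilon$. It holds for $0\le\theta<\varphi\le1$ if that dependence changes the linear trajectories by $O(\varepsilon^\varphi)$.

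ii) On a connected undirected graph, the protocol of Ran and Xie (2021), with its scale stopped at $\varepsilon^\varphi$ for any $0<\varphi<1$, attains this bound. Its recovery exponent is exactly $\varphi$ almost everywhere (Theorem 2). The assertion for *every* initial state is false (Section 5).

iii) If the encoders of that protocol are dithered, with the same dither in both networks, the mean error is $O(\varepsilon^\varphi)$ uniformly in the initial state (Theorem 3).

The link between dense jumps and Diophantine approximation comes from multifractal analysis. Jaffard (1997) and Durand and Jaffard (2012) used it to compute Hölder spectra of explicit series. Here the jumps are generated by a closed loop, and in Theorem 1 neither their locations nor their sizes are known. We use the large intersection classes of Falconer (1994), with a content argument in the spirit of He (2025).

## 2 Problem Formulation

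### 2.1 Notation

The maximum and Euclidean norms are $|\cdot|$ and $\|\cdot\|$, and $B(p,\rho)=\{\sigma:|\sigma-p|\le\rho\}$. The side of a half-open dyadic cube $I$ is $|I|$. Hausdorff dimension is written $\dim$. The parameter $\varepsilon$ is always sufficiently small, and
$$\delta=\varepsilon\ln(1/\varepsilon).$$
Positive constants $C,c$ may change from line to line. Unless indicated, they do not depend on $\varepsilon$, time, the initial state, or the choice of agents.

### 2.2 Communication Graph

The graph $\mathcal G$ has $N\ge2$ vertices, unit edge weights, maximum degree $d^*$ and Laplacian $\mathcal L$. When it is undirected and connected, the eigenvalues of $\mathcal L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

### 2.3 Problem Statement

We take the agents in the normal form used by Ran and Xie (2021):
$$
\begin{aligned}
&\dot x_{im}=x_{i,m+1}\ \ (1\le m<r),\qquad \dot x_{ir}=F_i(x_i,z_i,\omega_i)+u_i,\\
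&\dot z_i=Z_i(x_i,z_i,\omega_i),\qquad y_i=x_{i1}.
\end{aligned}\tag{1}
$$
The initial state $x^0=(x_1(0),\dots,x_N(0))$ lies in a bounded open set $\mathcal X\subset\mathbb R^{Nr}$. The $C^1$ functions $F_i,Z_i$, the state $z_i(0)$ and the disturbance $\omega_i$ are unknown and range over a class $\mathcal F$.

**Assumption A1.** For each $R$ there is $C_R$ such that every agent in $\mathcal F$ satisfies $|z_i|,|F_i|\le C_R$ and $|\dot F_i|\le C_R(1+|u_i|)$ for as long as $|x_i|\le R$.

**Assumption A2.** For some $\bar\omega>0$, the class $\mathcal F$ contains the integrator chains $F_i=\omega_i(t)$ with $\omega_i$ smooth and $|\omega_i|,|\dot\omega_i|\le\bar\omega$.

**Assumption A3.** The graph $\mathcal G$ is undirected and connected.

**Remark 1.** Finitely many agents satisfying the assumptions of Ran and Xie (2021), together with the chains in A2, form such a class. The bound $\bar\omega$ may be arbitrarily small.

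Fix a Hurwitz polynomial $\sum_{m=1}^r\alpha_m\lambda^{m-1}$ with $\alpha_r=1$, and set
$$s_i=\sum_{m=1}^r\alpha_mx_{im},\qquad \sigma=s(0),\qquad \bar\sigma=\frac1N\sum_i\sigma_i .$$
Then $y_i$ is the output of a stable filter with input $s_i$ and static gain $1/\alpha_1$. Two trajectories with the same $x_{im}(0)$, $m<r$, therefore satisfy
$$\sup_t|y-\tilde y|\le C\sup_t|s-\tilde s|.\tag{2}$$

The ESO starts at zero and is given by
$$\dot{\hat x}_{im}=\hat x_{i,m+1}+l_m\varepsilon^{-m}(y_i-\hat x_{i1})+\mathbf 1_{\{m=r\}}u_i,\qquad 1\le m\le r+1,\tag{3}$$
where $\hat x_{i,r+2}=0$ and $\lambda^{r+1}+\sum_m l_m\lambda^{r+1-m}$ is Hurwitz. Let $\bar x_{im}$ be $\hat x_{im}$ saturated at $\pm M_m$, and put
$$\bar s_i=\sum_{m=1}^r\alpha_m\bar x_{im},\qquad u_i=-\sum_{m=1}^r\alpha_m\bar x_{i,m+1}+v_i.\tag{4}$$

A *digital rule* generates $v$ as follows. On $[0,T)$, $v=0$. At each time $kT$, $k\ge1$, every agent reads a real sample, sends symbols from a finite alphabet to its neighbors, and selects $v_i$ for $[kT,(k+1)T)$. Its decisions are arbitrary deterministic functions of $k$ and of the samples and symbols it has seen. In the nonlinear network (1), (3), (4), the sample is $\bar s_i(kT)$. In the *linear counterpart*, $\dot s_i=v_i$ and the sample is $s_i(kT)$.

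**Definition 1.** A *digital protocol of order* $\varphi\in(0,1]$ is a family of digital rules $P_\varepsilon$, for small $\varepsilon\ge0$ and fixed $T$, whose linear counterparts have the following properties on $\mathcal X$.

- (P1) The signals $v$ and $s$ are bounded uniformly in $t$, $\varepsilon$ and $x^0$.
- (P2) Under $P_0$, $s_i(t)\to\bar\sigma$ for every $i$.
- (P3) The outputs under $P_\varepsilon$ and $P_0$ differ by at most $C\varepsilon^\varphi$.

If the rule does not depend on $\varepsilon$, (P3) holds with $\varphi=1$.

Let $y^\star(t;x^0)$ be the output of the linear counterpart under $P_0$, and let $y$ be that of the nonlinear network under $P_\varepsilon$. The *recovery error* and the *recovery exponent* are
$$E(x^0,\varepsilon)=\sup_{\text{agents in }\mathcal F}\ \sup_{t\ge0}|y(t)-y^\star(t;x^0)|,\qquad h(x^0)=\liminf_{\varepsilon\to0}\frac{\ln E(x^0,\varepsilon)}{\ln\varepsilon}.$$
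Our aim is to describe $h$.

## 3 Recovery Under Arbitrary Digital Protocols

We first determine what the observer does to the samples. Define
$$w_i(t)=\sigma_i+\int_0^tv_i.$$
The estimation error enters an integrator, so its smallness alone does not control $s_i-w_i$ over an infinite horizon. A conserved quantity supplies this control.

**Lemma 1.** *Suppose A1 holds, and let $V>0$. There is $M(V)$ such that, if all $M_m\ge M(V)$, the following hold on every interval $[0,t_1]$ on which $|v_i|,|w_i|\le V$. First, $|s_i-w_i|\le C\delta$. Second, for $t\ge T/2$, one has $|\bar s_i-w_i|\le C\delta$ and*
$$\frac{d}{dt}\big(\bar s_i-w_i-c_\varepsilon\hat x_{i,r+1}\big)=0,\qquad c_\varepsilon=\sum_{m=1}^r\frac{\alpha_ml_m}{l_{r+1}}\varepsilon^{r+1-m}\in[c\varepsilon,C\varepsilon].\tag{5}$$

**Proof.** Work on the maximal initial interval on which $|s_i-w_i|\le1$. Stability of the filter gives $|x_i|\le R$ there, with $R$ independent of the $M_m$. Take $M(V)=\max\{R,C_R\}+1$. By saturation, $u_i$ is bounded, and hence so is $\dot F_i$.

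Put $x_{i,r+1}=F_i$, $e_m=x_{im}-\hat x_{im}$ and $\eta_m=e_m/\varepsilon^{r+1-m}$. Then
$$\varepsilon\dot\eta_m=\eta_{m+1}-l_m\eta_1\ \ (m\le r),\qquad \varepsilon\dot\eta_{r+1}=-l_{r+1}\eta_1+\varepsilon\dot F_i.\tag{6}$$
It follows that $|\eta(t)|\le C(\varepsilon^{-r}e^{-ct/\varepsilon}+\varepsilon)$. After a time $\tau=C\delta<T/2$, we thus have $|e|\le C\varepsilon$, and the saturations are inactive. From then on, (3) and (4) give
$$\dot{\bar s}_i=v_i+\sum_{m=1}^r\alpha_ml_m\varepsilon^{-m}e_1=v_i+c_\varepsilon\dot{\hat x}_{i,r+1},$$
which is (5).

On $[0,\tau]$, both $\dot s_i$ and $v_i$ are bounded, so $|s_i-w_i|\le C\delta$. After $\tau$, combine (5) with $|\hat x_{i,r+1}|\le M_{r+1}$ and $|s_i-\bar s_i|\le C\varepsilon$ to obtain both estimates. Since $C\delta<1$, the maximal interval is all of $[0,t_1]$. ∎

From now on the $M_m$ are fixed and large enough for Lemma 1. Here $V$ exceeds by one the bound in (P1) and, in Section 4, the bound in Lemma 4.

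A *slice* of $\mathcal X$ is obtained by fixing all $x_{im}(0)$ with $m<r$. We identify it with an open set of vectors $\sigma\in\mathbb R^N$, and define
$$\operatorname{osc}(p,\rho)=\sup_{\sigma,\sigma'\in B(p,\rho)}\ \sup_t|y^\star(t;\sigma)-y^\star(t;\sigma')|.$$
The next lemma rests on the fact that a small disturbance can imitate a change of $\sigma$ exactly.

**Lemma 2.** *Suppose A1 and A2 hold. Fix a digital protocol of order $\varphi$ and a compact subset $\mathcal K$ of a slice. There are $c_1,c_2>0$ such that, for every small $\varepsilon$ and every $p\in\mathcal K$, some $p'\in B(p,C\delta)$ satisfies*
$$E(\sigma,\varepsilon)\ge\tfrac12\operatorname{osc}(p,c_1\varepsilon)-C(\delta+\varepsilon^\varphi)\qquad\text{for all }\sigma\in B(p',c_2\varepsilon).$$

**Proof.** Use integrator chains with $\omega_i=0$ on $[0,T/2]$. Let $a_i(\sigma_i)=\bar s_i(T/2)-\sigma_i$. By Lemma 1, $|a_i|\le C\delta$.

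*Step 1: $a_i$ is Lipschitz, uniformly in $\varepsilon$.* Changing $\sigma_i$ by $\zeta$ changes $\eta_r(0)$ by $\zeta/\varepsilon$. By (6), $e(t)$ changes by at most $C|\zeta|\varepsilon^{-1}e^{-ct/\varepsilon}$. Both the integral of this bound and its value at $T/2$ are at most $C|\zeta|$. The control (4) is globally Lipschitz in $(x_i,e)$, with a constant independent of $\varepsilon$. Gronwall's inequality on $[0,T/2]$ proves the claim.

*Step 2: prescribing the bias of the samples.* Whatever the control,
$$\mathcal De_1=\dot\omega_i,\qquad \mathcal D=\frac{d^{r+1}}{dt^{r+1}}+\sum_{m=1}^{r+1}l_m\varepsilon^{-m}\frac{d^{r+1-m}}{dt^{r+1-m}}.$$
Let $e_1^0$ be the solution for $\omega_i\equiv0$. Fix a smooth function $\chi$ equal to $1$ on $[0,T/2]$ and to $0$ on $[T,\infty)$. Fix also a smooth function $g$ of integral one, supported in $(T/2,T)$. For a real $\mu$, set
$$f=\chi e_1^0+\mu\varepsilon^{r+1}g,\qquad \omega_i(t)=\int_0^t\mathcal Df.$$
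By uniqueness, this disturbance produces $e_1=f$.

The function $\dot\omega_i$ vanishes outside $[T/2,T]$. On that interval, $e_1^0$ and its first $r+1$ derivatives are exponentially small in $1/\varepsilon$. Hence $|\omega_i|,|\dot\omega_i|\le C|\mu|+o(1)$, and A2 allows every $\mu$ in a fixed neighborhood of zero. By (3) and (5), for all $t\ge T$ to which Lemma 1 applies,
$$\bar s_i(t)-w_i(t)=a_i(\sigma_i)+c_\varepsilon l_{r+1}\big(\mu+o(1)\big).$$
The $o(1)$ term is independent of $t$ and $\mu$. So, for some $c_1>0$, we can make $\bar s-w$ equal to any constant vector $n\in B(a(\sigma),2c_1\varepsilon)$ from time $T$ on.

*Step 3: comparison.* By induction on the sampling times, the nonlinear network then has the same samples, symbols and $v$ as the linear counterpart under $P_\varepsilon$ started from $\sigma+n$. Property (P1) keeps Lemma 1 applicable at each step. Lemma 1, (2) and (P3) now give
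$$\sup_t|y^\star(t;\sigma+n)-y^\star(t;\sigma)|\le E(\sigma,\varepsilon)+C(\delta+\varepsilon^\varphi).\tag{7}$$

The intermediate value theorem, applied in each coordinate, gives $p'\in B(p,C\delta)$ with $p'+a(p')=p$. By Step 1, there is $c_2$ such that $|\sigma+a(\sigma)-p|\le c_1\varepsilon$ on $B(p',c_2\varepsilon)$. For these $\sigma$, the point $\sigma+n$ can be any point of $B(p,c_1\varepsilon)$. The triangle inequality and (7) finish the proof. ∎

For $A\subset\mathbb R^N$, let $\mathcal M^d(A)$ be the infimum of $\sum_j|A_j|^d$ over covers of $A$ by dyadic cubes $A_j$.

**Lemma 3** (Falconer, 1994). *Let $0<D\le N$. Suppose that $U_1,U_2,\dots\subset\mathbb R^N$ are open and that $\mathcal M^d(U_n\cap I)=|I|^d$ for all $n$, all $0<d<D$ and all dyadic cubes $I$. Then $\dim(W\cap\bigcap_nU_n)\ge D$ for every nonempty open set $W$.*

**Theorem 1.** *Consider the network (1), (3), (4) under any digital protocol of order $\varphi$. Suppose A1 and A2 hold, and let $O\subset\mathcal X$ be nonempty and open. Then:*

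1. *Recovery is not uniform on $O$: $\ \liminf_{\varepsilon\to0}\sup_{x^0\in O}E(x^0,\varepsilon)>0$.*
2. *For every positive function $\psi$ with $\psi(\varepsilon)\to0$, some $x^0\in O$ has $\limsup_{\varepsilon\to0}E(x^0,\varepsilon)/\psi(\varepsilon)=\infty$.*
3. *For $0\le\theta<\varphi$, $\ \dim\{x^0\in O:h(x^0)\le\theta\}\ge Nr-1+\theta$.*

**Proof.** Fix a slice that meets $O$, and a closed cube $\mathcal K$ in the intersection. Call $p$ a *jump point* if $\inf_{\rho>0}\operatorname{osc}(p,\rho)>0$.

*Step 1: the jumps carry the dependence on the average.* Let $J\subset\mathcal K$ be a closed segment of length $\ell$ parallel to the first axis. We claim that, if the interiors of cubes $B(p_j,\rho_j)$ cover the jump points on $J$, then
$$\sum_{j:\,B(p_j,\rho_j)\cap J\ne\emptyset}\operatorname{osc}(p_j,\rho_j)\ge\frac{\ell}{N\alpha_1}.\tag{8}$$

The initial state of agent 2 is constant along $J$, and this agent receives finitely many symbols by time $t$. Thus $f_t(\sigma)=y_2^\star(t;\sigma)$ takes finitely many values on $J$. It is therefore locally constant on $J$ at every point that is not a jump point.

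Consequently, $J$ is covered by the given open cubes and by relatively open intervals on which $f_t$ is constant. Join the endpoints of $J$ by a finite chain of distinct overlapping members of this cover. The difference of $f_t$ at the endpoints is then at most the left side of (8). By (P2), this difference tends to $\ell/(N\alpha_1)$ as $t\to\infty$, which proves the claim.

In particular, jump points are dense. Lemma 2 at a jump point in the interior of $\mathcal K$ proves statement 1. It also shows that, for each $n$, the set where $E(\sigma,\varepsilon)>n\psi(\varepsilon)$ for some $\varepsilon<1/n$ has dense interior in $\mathcal K$. Baire's theorem gives statement 2.

*Step 2: a content estimate.* Let $0<\theta<\varphi$ and $D=N-1+\theta<N$. Let $U_n$ be the interior of
$$\{\sigma:\ E(\sigma,\varepsilon)\ge(c_1\varepsilon)^\theta/3\text{ for some }\varepsilon<1/n\}.$$
Then $h\le\theta$ on $\bigcap_nU_n$. Fix $n$ and $0<d<D$. We claim that all sufficiently small dyadic cubes $I\subset\mathcal K$ satisfy
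$$\mathcal M^d(U_n\cap I)\ge c|I|^N.\tag{9}$$

Take a dyadic cover $\{A_j\}$ of $U_n\cap I$. We may assume that $\sum|A_j|^d\le|I|^N$. Let $\nu$ be the measure obtained by spreading mass $|A_j|^d$ uniformly on each $A_j$. Let $I^\circ$ be the closed cube concentric with $I$ and of half its side.

Suppose that $p\in I^\circ$, $\rho\le6|I|^{N/D}$ and $\operatorname{osc}(p,\rho)>\rho^\theta$. Lemma 2 with $\varepsilon=\rho/c_1$ gives a dyadic cube
$$Q\subset U_n\cap B\big(p,C\rho\ln(1/\rho)\big),\qquad |Q|\ge c\rho.$$
Since $N/D>1$ and $I$ is small, $Q\subset I$. Either $Q$ lies in some $A_j$, or it is covered by cubes $A_j\subset Q$. In the second case,
$$\nu(Q)\ge|Q|^{d-N}\sum_{A_j\subset Q}|A_j|^N\ge|Q|^d.$$
In both cases, some dyadic cube $\tilde Q\supset Q$ has $\nu(\tilde Q)\ge|\tilde Q|^d$. This forces $|\tilde Q|\le|I|^{N/d}$.

Put $\rho'=C|\tilde Q|\ln(1/|\tilde Q|)$, with $C$ so large that $\rho'\ge\rho$ and $\tilde Q\subset B(p,\rho')$. Since $d<D$ and $\tilde Q$ is small, $|\tilde Q|^d\ge(\rho')^D$. We have proved, for $p\in I^\circ$ and $\rho\le6|I|^{N/D}$, that
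$$\operatorname{osc}(p,\rho)>\rho^\theta\ \Longrightarrow\ \nu(B(p,\rho'))\ge(\rho')^D\text{ for some }\rho'\ge\rho.\tag{10}$$

For a jump point $p\in I^\circ$, let $\rho(p)$ be the largest $\rho$ with $\nu(B(p,\rho))\ge\rho^D$. It is positive by (10), and at most $|I|^{N/D}$. By maximality and (10),
$$\operatorname{osc}(p,6\rho(p))\le(6\rho(p))^\theta.$$
The Vitali covering lemma selects countably many disjoint cubes $B(p_j,\rho_j)$, $\rho_j=\rho(p_j)$, such that the interiors of the $B(p_j,6\rho_j)$ cover the jump points of $I^\circ$. Apply (8) to each segment crossing $I^\circ$ in the first direction, and integrate over the other $N-1$ coordinates. This gives
$$\sum_j(12\rho_j)^{N-1}(6\rho_j)^\theta\ge\frac{(|I|/2)^N}{N\alpha_1}.$$
Hence $\sum|A_j|^d=\nu(\mathbb R^N)\ge\sum\rho_j^D\ge c|I|^N$, which is (9).

*Step 3: dimension.* Take an open cube $W$ whose closure lies in the interior of $\mathcal K$. Add $\mathbb R^N\setminus\overline W$ to each $U_n$. Then (9) holds for all sufficiently small dyadic cubes in $\mathbb R^N$.

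Let $0<d'<d$, and let $I$ be any dyadic cube. Split $I$ into dyadic cubes of a side $\ell$ so small that (9) applies and $c\,\ell^{d'-d}\ge|I|^{d'-N}$. Consider a cover of $U_n\cap I$ by disjoint dyadic subcubes $A$ of $I$, each with cost $|A|^{d'}$. A cube with $|A|\ge\ell$ costs at least $|I|^{d'-N}|A|^N$. In each remaining cube of side $\ell$, the total cost is at least
$$\ell^{d'-d}c\,\ell^N\ge|I|^{d'-N}\ell^N.$$
Summing gives $\mathcal M^{d'}(U_n\cap I)=|I|^{d'}$.

Lemma 3 now yields dimension at least $N-1+\theta$ in the slice. For $\theta=0$, apply it with $D=N-1$ to all the sets $U_n$ belonging to a sequence $\theta_j\downarrow0$.

The slices that meet $O$ are indexed by an open subset of $\mathbb R^{N(r-1)}$. A set whose slices have positive $d$-dimensional Hausdorff measure for all these indices has positive $(d+N(r-1))$-dimensional measure (Mattila, 1995, Theorem 7.7). This proves statement 3. ∎

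**Remark 2.** The dimension bound does not depend on the alphabet size, the sampling period or the memory of the coder. It concerns the linear counterpart that uses the same digital protocol. The worst disturbance may depend on $\varepsilon$, but it is constant after the first sampling time.

## 4 Recovery Under Dynamic Encoding and Decoding

### 4.1 The Protocol

Let $q$ round each coordinate to the nearest integer in $\{-K,\dots,K\}$, with ties away from zero. Its *thresholds* are $\pm\frac12,\dots,\pm(K-\frac12)$. Fix $0<\varphi<1$ and put
$$b_k=b_0\gamma^k,\qquad \beta_k=\max\{b_k,\varepsilon^\varphi\}.$$
At *step* $k\ge0$, the agents read the vector $S_k$ of samples at time $(k+1)T$. With $\xi_0=0$, the protocol is
$$\Delta_k=q\Big(\frac{S_k-\xi_k}{\beta_k}\Big),\qquad \xi_{k+1}=\xi_k+\beta_k\Delta_k,\qquad v=-\mathcal L\xi_k\ \text{ on }[kT,(k+1)T).\tag{11}$$
Each agent broadcasts its own coordinate of $\Delta_k$.

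Let $|\sigma|\le C_s$ on $\mathcal X$, and define
$$\rho_h=\max_{i\ge2}|1-T\lambda_i|,\qquad H=\frac{\sqrt NT\lambda_N}{2\gamma(\gamma-\rho_h)},\qquad K_1=T\lambda_NH+\frac{1+2Td^*}{2\gamma}.$$
We require
$$\rho_h<\gamma<1,\qquad K_1<K+\tfrac12,\qquad b_0>\max\Big\{\frac{C_s}{K+1/2},\frac{\sqrt NC_s}{\gamma H}\Big\}.\tag{12}$$
For $\varphi=1/2$, (11) is the protocol of Ran and Xie (2021). Their parameter conditions imply (12), because $2\gamma+T\lambda_N>1$. This includes their choice with $K=1$.

### 4.2 Convergence Analysis

Choose $\vartheta>0$ such that $(1+2\vartheta)K_1+\vartheta$ and $C_s/b_0+\vartheta$ are both less than $K+\frac12$. The following lemma adapts the induction of Li et al. (2011) to perturbed samples. It allows $\varepsilon=0$.

**Lemma 4.** *Suppose A3 and (12) hold, and $|S_k-w((k+1)T)|\le\vartheta\beta_k$ for $k<k_1$. At these steps, the argument of $q$ has maximum norm less than $K+\frac12$. Moreover, for $k\le k_1$,*
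$$|v(t)|+|w(t)-\bar\sigma\mathbf 1|\le C\beta_k,\qquad t\in[kT,(k+1)T).\tag{13}$$

**Proof.** Put $p_k=w(kT)-\bar\sigma\mathbf 1$ and $\zeta_k=w(kT)-\xi_k$. Then $p_k\perp\mathbf 1$, and
$$p_{k+1}=(I-T\mathcal L)p_k+T\mathcal L\zeta_k,\qquad w((k+1)T)-\xi_k=(I+T\mathcal L)\zeta_k-T\mathcal Lp_k.$$
We prove, for $1\le k\le k_1$, that
$$|\zeta_k|\le(1+2\vartheta)\frac{\beta_k}{2\gamma},\qquad \|p_k\|\le(1+2\vartheta)H\beta_k.\tag{14}$$
Note that $\beta_{k+1}\ge\gamma\beta_k$. If the argument at step $k$ has norm less than $K+\frac12$, then $|\zeta_{k+1}|\le(\frac12+\vartheta)\beta_k$, which gives the first bound at $k+1$.

At step 0, the argument has norm at most $C_s/b_0+\vartheta$, and $\|p_1\|\le\sqrt NC_s\le H\beta_1$. If (14) holds at $k$, the argument at step $k$ has norm at most $(1+2\vartheta)K_1+\vartheta$, and
$$\|p_{k+1}\|\le(1+2\vartheta)\Big(\rho_hH+\frac{\sqrt NT\lambda_N}{2\gamma}\Big)\beta_k=(1+2\vartheta)H\gamma\beta_k.$$
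This proves (14). Since $v=-\mathcal L(p_k-\zeta_k)$, (13) follows for $k\ge1$. For $k=0$ it is immediate. ∎

With exact samples, Lemma 4 gives (P1) and (P2). The rules $P_\varepsilon$ and $P_0$ agree before the first step $k$ with $b_k\le\varepsilon^\varphi$, so (13) and (2) give (P3). Thus (11) is a digital protocol of order $\varphi$.

Since $\delta=o(\varepsilon^\varphi)$, Lemmas 1 and 4 can be applied alternately, one step at a time, to the nonlinear network. Both therefore hold for all time.

Stars will denote the linear counterpart under $P_0$. Define its *margin* at step $k$ by
$$\mu_k(\sigma)=\min_i\ \min_{j\text{ a threshold}}\big|s_i^\star((k+1)T)-\xi^\star_{k,i}-jb_k\big|.$$

**Lemma 5.** *Suppose A1, A3 and (12) hold. There is $C_0$ such that both networks send the same symbols before the first step $k$ at which $b_k\le\varepsilon^\varphi$ or $\mu_k\le C_0\delta$. Consequently,*
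$$E(x^0,\varepsilon)\le C\max\big(\{\varepsilon^\varphi\}\cup\{b_k:\mu_k(\sigma)\le C_0\delta\}\big).\tag{15}$$

**Proof.** As long as the scales and symbols agree, $w=s^\star$. By Lemma 1, the next samples then differ by at most $C_0\delta$. The first claim follows by induction.

Let $k$ be the step in the statement. Then $w=s^\star$ on $[0,(k+1)T]$. Afterwards, both lie within $C\beta_k$ of $\bar\sigma\mathbf 1$ by (13). Lemma 1 and (2) give $E\le C(\beta_k+\delta)$, which implies (15). ∎

It remains to bound the set where the margins are small. A *cell of level $k$* is a nonempty set consisting of all $\sigma\in[-C_s,C_s]^N$ with given $\Delta_0^\star,\dots,\Delta_{k-1}^\star$. The obvious count $(2K+1)^{Nk}$ is too large for a sharp result. We use a local counting argument of the kind familiar for piecewise isometries (Buzzi, 2001).

**Lemma 6.** *Suppose A3 and (12) hold. For every $\eta>0$, there are at most $C_\eta b_k^{-N-\eta}$ cells of level $k$. For $0<\theta<1$, the set*
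$$\Lambda_\theta=\{\sigma:\mu_k=0\text{ for some }k\}\cup\{\sigma:\mu_k\le b_k^{1/\theta}\text{ for infinitely many }k\}$$
*has dimension at most $N-1+\theta$.*

**Proof.** Solving (11) gives
$$s^\star((k+1)T)-\xi_k^\star=\sigma-\pi_k,\qquad \pi_k=\sum_{j<k}b_j\big(I+(k-j)T\mathcal L\big)\Delta_j^\star.\tag{16}$$
The vector $\pi_k$ is constant on a cell of level $k$. By Lemma 4, the cell lies in $B(\pi_k,(K+\frac12)b_k)$. Step $k$ cuts it along the hyperplanes $\sigma_i=\pi_{k,i}+jb_k$, where $j$ is a threshold.

Fix an integer $m\ge1$, a cell of level $k$, a coordinate $i$ and $0\le l<m$. Consider all possible positions of cuts in coordinate $i$ at step $k+l$, over all choices of the intervening symbols. By (16), they lie in a translate of $b_k\Gamma_m$, where $\Gamma_m$ is a finite set independent of $k$, the cell, $i$ and $l$.

Let $g_m$ be half the smallest distance between distinct points of $\Gamma_m$. A cube of side $g_mb_k$ meets at most one such position for each pair $(i,l)$. These positions divide each edge of the cube into at most $2m+1$ points and intervals. Within the cell, the next $m$ symbol vectors are constant on each of the resulting product pieces, of which there are at most $(2m+1)^N$.

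Let $n_k$ count the intersecting pairs formed by a cell of level $k$ and a cube of the grid of mesh $g_mb_k$. Such a cube meets at most $(3\gamma^{-m})^N$ cubes of the grid of mesh $g_mb_{k+m}$. Hence
$$n_{k+m}\le(6m+3)^N\gamma^{-mN}n_k.$$
Since $(6m+3)^{1/m}\to1$, a sufficiently large $m$ gives the first claim.

For large $k$, put $\rho=b_k^{1/\theta}\le b_k$. Within a cell, the set $\{\mu_k\le\rho\}$ lies in $2KN$ slabs and is covered by $C(b_k/\rho)^{N-1}$ cubes of side $\rho$. Over all cells, the sum of the $(N-1+\theta')$th powers of these sides is at most $C_\eta b_k^{\theta'/\theta-1-\eta}$. This is summable in $k$ if $\theta'>\theta$ and $\eta$ is small. Finally, the points with a zero margin lie in countably many hyperplanes. ∎

**Theorem 2.** *Consider the network (1), (3), (4) under the protocol (11), with $0<\varphi<1$. Suppose A1–A3 and (12) hold. Then:*

1. *$E(x^0,\varepsilon)\to0$ for all $x^0$ outside a countable union of hyperplanes.*
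2. *Outside a set of dimension at most $Nr-1+\varphi$,*
$$0<\limsup_{\varepsilon\to0}\varepsilon^{-\varphi}E(x^0,\varepsilon)<\infty,\qquad\text{and hence}\qquad h(x^0)=\varphi.$$
3. *For every $0\le\theta<\varphi$ and every nonempty open $O\subset\mathcal X$,*
$$\dim\{x^0\in O:h(x^0)\le\theta\}=Nr-1+\theta.$$

**Proof.** The map $x^0\mapsto\sigma$ is linear and onto. Taking preimages therefore raises dimension by at most $N(r-1)$.

If all margins are positive, the first index with $\mu_k\le C_0\delta$ tends to infinity as $\varepsilon\to0$. Thus (15) proves statement 1.

If $\sigma\notin\Lambda_{\theta'}$, then $\mu_k\ge c(\sigma)b_k^{1/\theta'}$ for all $k$. By (15),
$$E(x^0,\varepsilon)\le C(\sigma)\big(\varepsilon^\varphi+\delta^{\theta'}\big).\tag{17}$$
So $h\le\theta<\varphi$ implies $\sigma\in\Lambda_{\theta'}$ for every $\theta'\in(\theta,1)$. Lemma 6 gives the upper bound in statement 3, and Theorem 1 gives the lower bound.

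For statement 2, discard $\bigcap_{\varphi<\theta'<1}\Lambda_{\theta'}$, which has dimension at most $N-1+\varphi$. For each remaining $\sigma$, (17) holds with some $\theta'>\varphi$, so the upper limit is finite. Also, $\mu_k\ge c(\sigma)\varepsilon^{\varphi/\theta'}>C_0\delta$ whenever $b_k>\varepsilon^\varphi$. The symbols of the two networks therefore agree at all these steps.

Discard also those $\sigma$ for which $\mathcal L\Delta_k^\star=0$ for all large $k$. For them, $v^\star$ is eventually constant, hence eventually zero by (13). Thus $s^\star$ reaches $\bar\sigma\mathbf 1$ in finite time, and $\sigma-\bar\sigma\mathbf 1$ belongs to a countable set. These $\sigma$ lie on countably many lines, a set of dimension at most $1\le N-1$.

Now fix an irrational $\kappa\in(1,1/\gamma)$. For each large $k$ with $\mathcal L\Delta_k^\star\ne0$, choose $\varepsilon$ so that $\varepsilon^\varphi=\kappa b_k$. Then $v=v^\star$ before time $(k+1)T$, and on the next sampling interval
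$$v-v^\star=-b_k(\kappa\mathcal L\Delta_k-\mathcal L\Delta_k^\star).$$
The vector in parentheses is nonzero, because $\mathcal L$ has integer entries. It has finitely many possible values, so its norm is at least $c$. Some coordinate of $w-s^\star$ is therefore a ramp of slope at least $cb_k$ in absolute value on this interval. The ramp response of the filter does not vanish identically on $[0,T]$. Lemma 1 and (2) give $E\ge cb_k-C\delta\ge c\varepsilon^\varphi$. ∎

**Remark 3.** By Theorem 1, no digital protocol of the same order has exceptional sets of smaller dimension than (11), whatever its finite alphabet. The proof also bounds their volume at a given $\varepsilon$. By (15) and the cell count, for $a\ge C\varepsilon^\varphi$ the set $\{x^0:E(x^0,\varepsilon)>a\}$ has Lebesgue measure at most $C_\eta\delta a^{-1-\eta}$.

### 4.3 Dithered Encoding

Dither is a standard device in quantized consensus (Aysal, Coates, & Rabbat, 2008). Here it moves the exceptional set away from any given initial state. Replace the first equation of (11) by
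$$\Delta_k=q\big((S_k-\xi_k)/\beta_k+\upsilon_k\big),\tag{18}$$
where all coordinates of all $\upsilon_k$ are independent and uniform on $[-\vartheta/2,\vartheta/2]$. The alphabet and decoders are unchanged, and the receivers need not know the dither. The linear counterpart is run with the same realization.

**Theorem 3.** *Under the assumptions of Theorem 2, use the encoder (18). For every $x^0\in\mathcal X$, the error $E(x^0,\varepsilon)$ is bounded by a random variable of mean at most $C\varepsilon^\varphi$, where $C$ is independent of $x^0$. Moreover, for each $x^0$, almost surely $E(x^0,\varepsilon)=O(\varepsilon^\varphi)$.*

**Proof.** The dither perturbs the samples by at most $\vartheta\beta_k/2$. Lemmas 4 and 5 therefore hold for every realization, with $b_k\upsilon_{k,i}$ added inside the absolute value that defines $\mu_k$. Conditioning on the earlier dithers gives $\mathbb P(\mu_k\le\rho)\le C\rho/b_k$. By (15),
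$$E\le C\varepsilon^\varphi+C\sum_{k:\,b_k>\varepsilon^\varphi}b_k\mathbf 1_{\{\mu_k\le C_0\delta\}}.$$
The sum has $O(\ln(1/\varepsilon))$ terms, each of mean at most $C\delta$. This proves the first claim.

For $\varphi<\theta'<1$, the Borel–Cantelli lemma shows that, almost surely, all margins are positive and $\mu_k>b_k^{1/\theta'}$ for large $k$. Then (17) gives the second claim. ∎

## 5 Example

We show that recovery can fail altogether, even without disturbances. Take two adjacent agents $\dot y_i=u_i$, so that $r=1$, $\lambda_2=2$ and $d^*=1$. Let
$$C_s=1,\quad T=0.1,\quad\gamma=0.85,\quad K=1,\quad b_0=1,\quad (l_1,l_2)=(2,1),\quad\varphi=\tfrac12.$$
Then $\rho_h=0.8$ and $K_1<1.38$. The lower bound that Ran and Xie (2021) require of $b_0$ equals $0.95$. Thus the hypotheses of their Theorem 2 hold.

Start from $y(0)=(1/2,0)$. The linear counterpart sends $\Delta_0^\star=(1,0)$, so $y_2^\star(2T)=0.1$. In the observer-based network, (6) gives
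$$y_1-\hat x_{11}=\frac12\Big(1-\frac t\varepsilon\Big)e^{-t/\varepsilon},\qquad \hat x_{12}=\frac{t}{2\varepsilon^2}e^{-t/\varepsilon}.$$
Hence $u_1\le0$ on $[0,T)$, and $u_1=-M_2$ on $[\varepsilon,2\varepsilon]$ for small $\varepsilon$. It follows that
$$\tfrac12-C\delta\le y_1(T)\le\tfrac12-M_2\varepsilon.$$
The estimation error at time $T$ is exponentially small, so $0<\bar s_1(T)<1/2$. Therefore $\Delta_0=(0,0)$ and $y_2(2T)=0$. We conclude that
$$|y_2(2T)-y_2^\star(2T)|=0.1\qquad\text{for all sufficiently small }\varepsilon.$$

This contradicts the third statement of Theorem 2 in Ran and Xie (2021), whose proof applies continuous dependence across the quantizer. Their conclusions on observer convergence and practical consensus are not affected by the example. With the saturation levels chosen here, they follow from Lemmas 1 and 4 and their proofs.

## 6 Conclusion

When a deterministic finite-alphabet protocol reaches exact average consensus, its transient has jumps arbitrarily close to every initial state. Under small disturbances, these jumps rule out uniform recovery by the ESO and force slow recovery on sets of dimension at least $Nr-1+\theta$, for every $\theta$ below the order of the protocol. On connected undirected graphs, dynamic encoding with a geometric scale attains this bound, and the floor of its scale determines the recovery rate almost everywhere. Dithering its encoders gives uniform recovery in the mean at the same data rate. Measurement noise and switching graphs remain to be studied.
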